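\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\Xf}{X^{\flat}}
\newcommand{\Atilde}{\tilde{A}}
\newcommand{\Wtilde}{\tilde{W}}
\newcommand{\wtilde}{\tilde{w}}
\newcommand{\Ghat}{\hat{\Gamma}}
\newcommand{\Chat}{\hat{C}}
\newcommand{\Wls}{\hat{W}_{\mathrm{LS}}}
\newcommand{\wls}{\hat{w}_{\mathrm{LS}}}
\newcommand{\Wstar}{\hat{W}_{*}}
\newcommand{\wplus}{\hat{w}_{+}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}

\begin{document}

\title{Optimal out-of-sample approximation of graph adjacency spectral embedding}
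\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An out-of-sample extension of the adjacency spectral embedding is a substitute for embedding an enlarged graph from scratch. We ask how closely the result of that computation can be reproduced once the original graph has been discarded. For one vertex added to a dense random dot product graph on $n$ vertices, the answer is $n^{-2}$, far below the statistical error $n^{-1/2}$. For $m=o(n)$ new vertices it is $\sqrt m/n^2$. We give an extension that attains this rate from the stored embedding and the new edges alone, and we prove a central limit theorem for its error. No method that retains $o(n^2)$ bits of the graph does better, even in the leading constant. More generally, we determine the optimal constant for every memory budget. The rate cannot improve until the budget reaches the entropy of the graph. When the neighbors of a new vertex are chosen adversarially, the optimal rate is $n^{-3/2}$.
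\end{abstract}

\section{Introduction}

The adjacency spectral embedding \citep[ASE,][]{Sussman2012} represents the $n$ vertices of a graph by the rows of a matrix $\Xhat\in\R^{n\times d}$ built from the leading eigenvectors of the adjacency matrix $A$. When further vertices arrive, one can embed the enlarged graph afresh, which gives the \emph{in-sample embedding} of the new vertices. An out-of-sample (OOS) extension tries to place them using only $\Xhat$ and the new edges.

\citet{Levin2018} studied two such extensions under the random dot product graph model. They singled out the comparison between the OOS and in-sample embeddings as a central question, and they addressed it by showing that both lie within $O(n^{-1/2}\log n)$ of the true latent position. This shows that little statistical accuracy is lost. It does not say how close the two embeddings are to each other, since they are computed from the same edges and share most of their error. Nor does it say what is lost by keeping $\Xhat$ and discarding $A$.

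We therefore take the in-sample embedding itself as the target. \emph{How accurately can it be reproduced without $A$, and would it help to have kept something other than $\Xhat$?} For a single new vertex, we find that the least-squares extension misses the target by a term of order $n^{-1}$, that this term can be removed, and that there is a barrier at $n^{-2}$. The $nd$ numbers in $\Xhat$ suffice to reach the barrier with the best possible constant. Improving the constant requires a positive fraction of the bits of $A$, and we compute the exact trade-off.

\section{Background and Notation}

OOS extensions of spectral methods were treated in a common framework by \citet{Bengio2003}. For the ASE, \citet{Tang2013} bounded the error of a least-squares extension, and \citet{Levin2018,Levin2021} proved concentration bounds and central limit theorems. Later work applies OOS extension to streaming graphs \citep{Fiori2024} and to subsampling \citep{Kumar2026}. The statistical guarantees in this literature concern the latent positions or the edge probabilities.

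Numerical linear algebra has long compared updated eigenvectors with recomputed ones. The standard device is to replace the old matrix by its low-rank truncation and solve a small eigenproblem \citep{Zha1999,Brand2006,Dhanjal2014}; see \citet{Eini2026} for recent developments. This is also the first step of our extension. The closest work to ours is that of \citet{Mitz2019}, who give deterministic error bounds for rank-one updates from a partial spectrum. They observe that the next-order term is a quadratic form in the discarded part of the matrix. They either approximate this term using the trace or evaluate it by multiplying by the original matrix. Such a quadratic form is also the obstruction here. We find its size and distribution in a random graph, and show that no small summary of $A$ predicts it.

That general quadratic forms cannot be sketched in little space was shown by \citet{Andoni2016}. Our exact trade-off rests on the converse and covering arguments of rate--distortion theory \citep{Csiszar2011}. We know of no earlier work that determines the best possible accuracy with which an OOS extension can reproduce the in-sample embedding.

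\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix is \emph{hollow} if its diagonal is zero, and $N^\circ$ is the matrix $N$ with its diagonal set to zero. The $i$-th row of $X$, written as a column, is $X_i$, and $\mathbf 1$ is the vector of ones. The binary entropy function, in bits, is $h$. The constant $c>0$ may change from line to line. It and the constants in $O(\cdot)$ depend only on the latent position distribution, unless stated otherwise. A matrix is $O(r)$ if its operator norm is. Throughout, $n$ is sufficiently large.

\subsection{Roadmap}

Section~\ref{sec:oos} states the problem and defines the extensions. Section~\ref{sec:results} contains the results, and Section~\ref{sec:examples} works out two examples. Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the appendix.

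\section{Out-of-sample Embedding for ASE}\label{sec:oos}

The ASE of a symmetric matrix is the matrix whose columns are unit eigenvectors for its $d$ largest eigenvalues, scaled by the square roots of the positive parts of those eigenvalues. Any ambiguity is resolved by a fixed rule.

\begin{definition}[Random dot product graph; \citealp{Young2007}]
Let $F$ be a distribution on $\R^d$ with $x^Ty\in[0,1]$ for all $x,y$ in its support. Each vertex receives an independent latent position with law $F$. Given these positions, distinct vertices at $x$ and $y$ are joined with probability $x^Ty$, independently over pairs.
\end{definition}

We fix $F$ and assume throughout that $\Delta=\E X_1X_1^T$ is invertible and that $\epsilon\le x^Ty\le1-\epsilon$ on the support of $F$, for some $\epsilon>0$. The graph has $n$ original vertices, whose latent positions are the rows of $X\in\R^{n\times d}$. It has $m$ new vertices, $1\le m\le n$, whose latent positions $w_1,\dots,w_m$ are the rows of $W\in\R^{m\times d}$. Its adjacency matrix is
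\[
\Atilde=\begin{bmatrix}A&B\\B^T&C\end{bmatrix}.
\]
When $m=1$ we write $a$ for $B$, and use lower-case letters for the single rows of $m\times d$ matrices. Let $\Xhat$ be the ASE of $A$, and put
\[
S=\Xhat^T\Xhat,\qquad R=A-\Xhat\Xhat^T,\qquad \Pi=I-\Xhat S^{-1}\Xhat^T .
\]
Thus $R$ is the part of $A$ that the embedding discards.

Embeddings are compared after a Procrustes alignment. For an $(n+m)\times d$ matrix $Y$, let $Y_{(1)}$ and $Y_{(2)}$ be its first $n$ and last $m$ rows. The \emph{aligned ASE} of an $(n+m)\times(n+m)$ matrix is its ASE multiplied on the right by an orthogonal matrix that brings the first $n$ rows closest to $\Xhat$ in Frobenius norm. When $d=1$ this is a choice of sign. Let $Y$ be the aligned ASE of $\Atilde$. Our target is the in-sample embedding $\Wtilde=Y_{(2)}$, and the error of an extension $\hat W$ is
\[
\err(\hat W)=\Big(\frac1m\,\E\|\hat W-\Wtilde\|_F^2\Big)^{1/2}.
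\]
To avoid trivialities, each extension that we construct returns $0$ if its formula is undefined or has Frobenius norm greater than $n$.

\subsection{Least Squares OOS}

The least-squares extension of \citet{Levin2018} and its residual matrix are
\[
\Wls=B^T\Xhat S^{-1},\qquad \Ghat=B-\Xhat\Wls^T=\Pi B .
\]
For $m=1$ we also consider the adjusted estimate
\begin{equation}\label{eq:wplus}
\wplus=\wls+\big(\|\Pi a\|^2S^{-2}-\|\wls\|^2S^{-1}\big)\wls .
\end{equation}

\subsection{Residual-Corrected OOS}

Let $Z$ be the aligned ASE of
\[
A_0=\begin{bmatrix}\Xhat\Xhat^T&B\\B^T&C\end{bmatrix},
\]
and let $G=Z^TZ$. The matrix $R$ is unavailable, but its diagonal can be computed from $\Xhat$, and the diagonal of $R^2$ can be estimated. Define diagonal matrices $D_1,D_2\in\R^{n\times n}$ by
\[
(D_1)_{ii}=-\|\Xhat_i\|^2,\qquad (D_2)_{ii}=\Xhat_i^T\Xhat^T\mathbf 1-\Xhat_i^TS\Xhat_i .
\]
The \emph{residual-corrected extension} is
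\begin{equation}\label{eq:wstar}
\Wstar=Z_{(2)}+\Ghat^TD_1\Ghat\,Z_{(2)}G^{-3}+\Ghat^TD_2\Ghat\,Z_{(2)}G^{-4}.
\end{equation}
It depends only on $\Xhat$, $B$ and $C$, and not on $F$. The range of $A_0$ lies in a known subspace of dimension at most $d+2m$. Hence $\Wstar$ requires an eigenproblem of that size and $O(n(d+m)^2)$ further operations.

\subsection{Extensions with Bounded Memory}

To ask whether $\Xhat$ is the right thing to keep, we allow any summary of $A$ at all.

\begin{definition}
An \emph{$\ell$-bit extension} has the form $\hat W=\Dec(\Enc(A),B,C)$, where $\Enc$ takes at most $2^\ell$ values. Both maps may depend on $F$, $n$ and $m$, and neither is limited computationally.
\end{definition}

Randomization does not help, since one can fix the best value of the random seed. Lemma~\ref{lem:round} shows that $O(\log n)$ bits for each entry of $\Xhat$ suffice for all the extensions above. They can thus be implemented with $\ell=O(n\log n)$.

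\section{Main Results}\label{sec:results}

Let $\nu(x,y)=x^Ty(1-x^Ty)$ be the variance of an edge. Below, $Q=Q_n$ is an orthogonal matrix, specified in the appendix, that aligns $XQ$ with $\Xhat$. We begin with the least-squares extension.

\begin{theorem}\label{thm:ls}
Let $m=1$ and $\bar\nu(w)=\int\nu(x,w)\,dF(x)$. Then
\[
nQ(\wtilde-\wls)\xrightarrow{P}\big(\bar\nu(w_1)\Delta^{-2}-\|w_1\|^2\Delta^{-1}\big)w_1,
\qquad \|\wtilde-\wplus\|=O_P(n^{-2}).
\]
\end{theorem}
\begin{proof}
Both statements follow from the deterministic expansion in Lemma~\ref{lem:single}. See Appendix~\ref{app:upper}.
\end{proof}

For the sharp constant we need a weight function. With $w,w'$ independent with law $F$, let
\begin{align*}
g^{\mathrm{same}}(x,y)&=\E\big[\nu(x,w)\nu(y,w)\|\Delta^{-3}w\|^2\big],\\
g^{\mathrm{diff}}(x,y)&=\tfrac12\E\big[\big(\nu(x,w)\nu(y,w')+\nu(y,w)\nu(x,w')\big)\|\Delta^{-3}w'\|^2\big],\\
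g_m&=\tfrac2m\,g^{\mathrm{same}}+\big(1-\tfrac1m\big)g^{\mathrm{diff}},\qquad g_\infty=g^{\mathrm{diff}}.
\end{align*}
On the support of $F$, these functions lie between positive constants. Inside an expectation, functions of two latent positions are evaluated at $(X_1,X_2)$ unless arguments are shown. For fixed $w,w'$, let $\kappa(w,w')=\E[\nu(w,X_1)\nu(X_1,X_2)\nu(X_2,w')]$.

\begin{theorem}\label{thm:upper}
Uniformly over $1\le m\le n$,
\[
\err(\Wstar)=\frac{\sqrt m}{n^2}\Big(\sqrt{\E[g_m\nu]}+O\big(\sqrt{m/n}\big)\Big).
\]
Suppose further that $m=1$, or that $m\to\infty$ with $m=o(n)$. Then the first rows of $\Wtilde$ and $\Wstar$ satisfy
\[
\frac{n^2}{\sqrt m}\,Q(\wtilde_1-\hat w_{*,1})\xrightarrow{\mathcal L}\int\mathcal N\big(0,\Delta^{-3}\Sigma_w\Delta^{-3}\big)\,dF(w),
\]
where $\Sigma_w=2\kappa(w,w)ww^T$ in the first case and $\Sigma_w=\int\kappa(w,w')w'w'^T\,dF(w')$ in the second.
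\end{theorem}
\begin{proof}
Lemma~\ref{lem:expansion} expands $\Wtilde$ about $Z_{(2)}$ in powers of $R$. The corrections in~\eqref{eq:wstar} cancel the predictable part of this expansion. By Lemma~\ref{lem:main}, what remains is linear in the noise of $A$ and quadratic in the noise of $B$. Appendix~\ref{app:upper} computes its variance and limit law.
\end{proof}

We turn to optimality. Define $\varphi:[0,1/4]\to[0,1]$ by $\varphi(p(1-p))=h(p)$, so that $\varphi$ converts the variance of a bit into its entropy. For a weight function $g$ as above and $b\ge0$, put
\begin{equation}\label{eq:D}
\calD(b)=\inf\big\{\E[g\,t]\;:\;0\le t\le\nu,\ \ \E[\varphi(\nu)-\varphi(t)]\le b\big\},
\end{equation}
where $t$ ranges over measurable functions of two latent positions. One may read $t$ as the variance left in an edge once the summary is known. Let $b_*=\E h(X_1^TX_2)$, the entropy of the graph per pair of vertices given the latent positions. Lemma~\ref{lem:D} gives the minimizer in~\eqref{eq:D} explicitly. It also shows that $\calD$ is continuous, that $\calD(0)=\E[g\nu]$, and that $\calD(b)>0$ exactly when $b<b_*$.

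\begin{theorem}\label{thm:tradeoff}
Let $m$ be fixed and $g=g_m$, or let $m\to\infty$ with $m=o(n)$ and $g=g_\infty$. Suppose that $\ell_n/\binom n2\to b\in[0,\infty)$ and $\ell_n/(n\log n)\to\infty$. Then
\[
\lim_{n\to\infty}\ \frac{n^4}{m}\,\inf_{\hat W}\,\err(\hat W)^2=\calD(b),
\]
where the infimum is over all $\ell_n$-bit extensions. The lower bound holds even if the decoder is told all the latent positions.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:forms} and~\ref{lem:main} reduce the problem to lossy compression of $A$ under squared error with weights $g$. The converse and a matching code are given in Appendix~\ref{app:tradeoff}.
\end{proof}

The case $b=0$ shows that the embedding is an asymptotically optimal summary of the graph for this purpose.

\begin{corollary}\label{cor:opt}
With $m$ as in Theorem~\ref{thm:tradeoff}, every extension $\hat W$ that uses $o(n^2)$ bits satisfies $\err(\hat W)\ge(1-o(1))\err(\Wstar)$.
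\end{corollary}

In particular, nothing is gained to leading order by also storing the degrees, any $o(n^2/\log n)$ of the edges, or $o(n/\log n)$ further eigenvectors to polynomial precision.

\begin{remark}\label{rem:exact}
\textnormal{
Corollary~\ref{cor:opt} also covers every function of $(\Xhat,B,C)$ that is Lipschitz in $\Xhat$ with constant $e^{o(n)}$, since $\Xhat$ can then be rounded to $o(n)$ bits per entry. Some restriction of this kind appears to be necessary, for a standard algebraic reason. If the characteristic polynomial of $A$ is irreducible over $\mathbb Q$, then the Galois conjugates of the leading eigenpair are all the eigenpairs. In that case the exact value of $\Xhat$ determines $A$, and hence $\Wtilde$. Irreducibility is expected to be typical. \citet{Ferber2023} prove it for random symmetric sign matrices under the extended Riemann hypothesis.}
\end{remark}

Finally, we drop the assumption that the new vertex follows the model. For $m=1$, write $\wtilde(a)$ for the in-sample embedding of a new vertex with neighborhood $a\in\{0,1\}^n$.

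\begin{theorem}\label{thm:worst}
With probability at least $1-e^{-cn}$,
\[
\max_{a\in\{0,1\}^n}\|\wplus(a)-\wtilde(a)\|=O(n^{-3/2}).
\]
Conversely, for each $b<b_*$ there is $c_b>0$ such that every extension $\hat w$ that uses at most $b\binom n2$ bits satisfies
\[
\E\max_{a\in\{0,1\}^n}\|\hat w(a)-\wtilde(a)\|\ge c_b\,n^{-3/2}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:single}. For the lower bound, Appendix~\ref{app:worst} takes two graphs with the same summary and finds a neighborhood that separates them.
\end{proof}

\section{Examples}\label{sec:examples}

Consider the Erd\H{o}s--R\'enyi graph, for which $d=1$ and $F$ is the point mass at $\sqrt p$. Theorem~\ref{thm:ls} gives $n|\wtilde-\wls|\to|1-2p|/\sqrt p$ in probability. The least-squares extension thus has error of exact order $n^{-1}$ unless $p=1/2$. The weight $g_m=(1+1/m)(1-p)^2/p^3$ is constant, and for $b\le h(p)$,
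\[
\calD(b)=\Big(1+\frac1m\Big)\frac{(1-p)^2}{p^3}\,\delta(1-\delta),
\qquad\text{where } h(\delta)=h(p)-b .
\]
For $p=1/2$ and $m=1$ we get $\calD(0)=1$, so the optimal error with subquadratic memory is $(1+o(1))n^{-2}$. To halve it one needs $\delta(1-\delta)=1/16$, or $b\approx0.645$. Nearly two thirds of the bits of the graph must be kept to gain a factor of two.

As a second example, \citet{Levin2018} compared classification errors when $m$ vertices arrive together. The in-sample embedding has variance of order $1/(n+m)$, against $1/n$ for least squares, and they left open the design of an extension that uses the block $C$. By Theorem~\ref{thm:upper}, $\err(\Wstar)=O(n^{-3/2})$ for all $m\le n$. Hence $\sqrt{n+m}\,(\hat w_{*,1}-\wtilde_1)\to0$ in mean square. The residual-corrected extension therefore inherits the central limit theorem of the ASE on $n+m$ vertices \citep{Athreya2016}, and the gap in asymptotic variance is closed without access to $A$.

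\section{Discussion and Conclusion}\label{sec:discussion}

We have determined how well the in-sample embedding of new vertices can be reproduced from a summary of the original graph. The optimal rate is $\sqrt m/n^2$ for $m=o(n)$ vertices drawn from the model, and $n^{-3/2}$ for one arbitrary vertex. In the first case the optimal constant is known for every memory budget, and the embedding alone attains it among all subquadratic summaries.

Our results are for dense graphs embedded in the correct dimension. When $m$ is proportional to $n$, the remainder in Theorem~\ref{thm:upper} is as large as the main term, and we do not know the optimal constant. We also do not know the constant in Theorem~\ref{thm:worst}. The code that attains $\calD(b)$ for $b>0$ is not computationally efficient. Finally, Remark~\ref{rem:exact} leaves open whether a random dot product graph is determined by the exact value of its embedding.

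\newpage
\appendix
\section*{Appendix}

Throughout, $\eta=\sqrt{m/n}$, so that $n^{-1/2}\le\eta\le1$. The main term of $\Wtilde-\Wstar$ will have Frobenius norm of order $\eta^2/n$, and we shall discard terms of order $\eta^3/n$. For matrices with $d$ columns, the operator and Frobenius norms are equivalent. Put
\[
p_{ij}=X_i^TX_j,\qquad E=(A-XX^T)^\circ,\qquad \Gamma=B-XW^T,\qquad \Chat=C-\Wls\Wls^T .
\]

Let $\Omega_0$ be the event that $\|A-XX^T\|\le c_1\sqrt n$ and $X^TX\succeq n\Delta/2$. Let $\Omega\subseteq\Omega_0$ be the event that, in addition, $\|\Gamma\|$ and $\|C-WW^T\|$ are at most $c_1\sqrt n$. For a large constant $c_1$, Hoeffding's inequality and the standard norm bound for matrices with independent bounded entries \citep[Section 4.4]{Vershynin2018} give $\Pr[\Omega^c]\le e^{-cn}$. Our extensions and their target are bounded by a power of $n$, so $\Omega^c$ contributes negligibly to their moments.

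Let $\Xf$ be obtained by rounding each entry of $\Xhat$ to a multiple of $n^{-k-1}$, where $k$ is the constant in Lemma~\ref{lem:round}. Then $\|\Xf-\Xhat\|_F\le n^{-k}$, and $\Xf$ takes $2^{O(n\log n)}$ values. We define $Q$ to be an orthogonal matrix minimizing $\|\Xf-XQ\|_F$. It is a function of $(X,\Xf)$.

\begin{lemma}\label{lem:good}
On $\Omega_0$, the rows of $\Xhat$ are $O(1)$, $\|\Xhat\Xhat^T-XX^T\|_F=O(\sqrt n)$, and $\|\Xhat-XQ\|_F=O(1)$. The conditions
\begin{equation}\label{eq:cond}
cnI\preceq S\preceq nI,\qquad \|R\|+\|\Ghat\|+\|\Chat\|=O(\sqrt n)
\end{equation}
hold on $\Omega$. When $m=1$, they hold on $\Omega_0$ for every $a\in\{0,1\}^n$.
\end{lemma}
\begin{proof}
Weyl's inequality gives the bounds on $S$ and $R$. Hence $\Xhat\Xhat^T-XX^T$, which has rank at most $2d$, is $O(\sqrt n)$. The identity $\Xhat=A\Xhat S^{-1}$ bounds the rows of $\Xhat$. By \citet[Lemma 5.4]{Tu2016}, the minimum of $\|\Xhat-XO\|_F^2$ over orthogonal $O$ is at most $\|\Xhat\Xhat^T-XX^T\|_F^2/(2(\sqrt2-1)\lambda_{\min}(X^TX))$. Thus $\|\Xhat-XQ\|_F=O(1)$, and so $\Pi X=O(1)$. Next,
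\begin{equation}\label{eq:lsdecomp}
\Ghat=\Pi XW^T+\Pi\Gamma,\qquad
\Wls-WQ=WQ(XQ-\Xhat)^T\Xhat S^{-1}+\Gamma^T\Xhat S^{-1}.
\end{equation}
On $\Omega$ these are $O(\sqrt n)$ and $O(1)$, and the latter bound gives $\Chat=O(\sqrt n)$. When $m=1$, we have $\|\Ghat\|\le\|a\|\le\sqrt n$ and $\Chat=-\|\wls\|^2=O(1)$ for every $a$.
\end{proof}

\section{A Deterministic Expansion}\label{app:det}

In this section we assume only~\eqref{eq:cond}. Since $\|B\|\le\sqrt{nm}$ and $\|C\|\le m$, we also have $\Wls=O(\sqrt m)$ and $\Chat=O(m)$. Write
\[
J=\begin{bmatrix}\Xhat\\ \Wls\end{bmatrix},\qquad
M=\begin{bmatrix}0&\Ghat\\ \Ghat^T&\Chat\end{bmatrix},\qquad
\bar R=\begin{bmatrix}R&0\\0&0\end{bmatrix},
\]
so that $A_0=JJ^T+M$ and $\Atilde=A_0+\bar R$. Both matrices are within $O(\sqrt n)$ of $JJ^T$. By Weyl's inequality, the eigenvalues of $G=Z^TZ$ and $H=Y^TY$ are of order $n$, and $A_0-ZZ^T=O(\sqrt n)$. We have
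\begin{equation}\label{eq:eigen}
ZG=A_0Z,\qquad YH=\Atilde Y .
\end{equation}
The alignment means that $\Xhat^TZ_{(1)}$ and $\Xhat^TY_{(1)}$ are symmetric positive semidefinite.

The last $m$ rows of $A_0$ and $\Atilde$ have norm $O(\sqrt{nm})$, so~\eqref{eq:eigen} gives $Z_{(2)},Y_{(2)}=O(\sqrt m)$. Multiply the first $n$ rows of~\eqref{eq:eigen} by $\Pi$ and use $R=\Pi R=R\Pi$ to get
\begin{equation}\label{eq:proj}
\Pi Z_{(1)}G=\Ghat Z_{(2)},\qquad \Pi Y_{(1)}H=R\,\Pi Y_{(1)}+\Ghat Y_{(2)} .
\end{equation}
Hence $\Pi Z_{(1)}$ and $\Pi Y_{(1)}$ are $O(\eta)$. The following lemma will control the alignments.

\begin{lemma}\label{lem:polar}
Let $\Sigma\in\R^{d\times d}$ be positive definite with eigenvalues of order $n$, and let $\delta\le1$. Suppose that $TT^T=I+O(\delta)$ and that a symmetric positive semidefinite matrix $P$ satisfies $P=\Sigma T+O(\delta n)$. Then $T=I+O(\delta)$.
\end{lemma}
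\begin{proof}
We have $P(P-\Sigma)+(P-\Sigma)\Sigma=PP^T-\Sigma^2=O(\delta n^2)$. The linear map $N\mapsto PN+N\Sigma$ is self-adjoint with eigenvalues at least $cn$. So $P-\Sigma=O(\delta n)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $K=J^TZG^{-1}$. Then $Z=JK+O(\eta)$, $\Xhat^TZ_{(1)}=SK$, and
\[
K=I+O\big(m(1+\|\Chat\|)/n^2\big),\qquad Z_{(2)}=\Wls+O(\eta),\qquad G=S+O(m).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:eigen},
\begin{equation}\label{eq:ZJ}
Z-JK=MZG^{-1}=\begin{bmatrix}\Ghat Z_{(2)}\\ \Ghat^T\Pi Z_{(1)}+\Chat Z_{(2)}\end{bmatrix}G^{-1}=O(\eta).
\end{equation}
The first block gives $\Xhat^TZ_{(1)}=SK$. Multiplying~\eqref{eq:ZJ} by $Z^T$ gives $I-K^TK=G^{-1}Z^TMZG^{-1}$. Since $Z_{(1)}^T\Ghat=(\Pi Z_{(1)})^T\Ghat=O(\sqrt m)$, we have $Z^TMZ=O(m+m\|\Chat\|)$. Lemma~\ref{lem:polar} with $\Sigma=S$ now gives the bound on $K$. In particular $K=I+O(mn^{-3/2})$, which with~\eqref{eq:ZJ} yields the bound on $Z_{(2)}$. Finally, $G=K^TSK+(\Pi Z_{(1)})^T\Pi Z_{(1)}+Z_{(2)}^TZ_{(2)}=S+O(m)$.
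\end{proof}

\begin{lemma}\label{lem:expansion}
We have
\[
\Wtilde=Z_{(2)}+\Ghat^TR\,\Ghat\,Z_{(2)}G^{-3}+\Ghat^TR^2\Ghat\,Z_{(2)}G^{-4}+O(\eta^3/n).
\]
\end{lemma}
\begin{proof}
Write $Y=ZT+\Psi$ with $Z^T\Psi=0$, and let
\[
\Theta=G^{-1}Z^T\bar RY=G^{-1}(\Pi Z_{(1)})^TR\,\Pi Y_{(1)}=O(\eta^2/\sqrt n).
\]
The components of $YH=(A_0+\bar R)Y$ along the range of $Z$ and orthogonal to it are
\begin{equation}\label{eq:split}
TH=GT+\Theta,\qquad \Psi H=A_0\Psi+\bar RY-Z\Theta .
\end{equation}
Here $A_0\Psi=(A_0-ZZ^T)\Psi=O(\sqrt n\|\Psi\|)$ and $\bar RY=O(\sqrt n\,\eta)$. Therefore $\Psi=O(\eta/\sqrt n)$. By Lemma~\ref{lem:Z}, $K^TJ^T\Psi=(JK-Z)^T\Psi$, and so $J^T\Psi=O(\eta^2/\sqrt n)$.

Substitute $A_0=JJ^T+M$ in the second equation of~\eqref{eq:split}. Its last $m$ rows, and its first $n$ rows multiplied by $\Pi$, give
\begin{align}
\Psi_{(2)}H&=\Ghat^T\Pi\Psi_{(1)}+\Chat\Psi_{(2)}+O(\eta^3),\label{eq:psi2}\\
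\Pi\Psi_{(1)}H&=\Ghat\Psi_{(2)}+R\,\Pi Y_{(1)}+O(\eta^3/\sqrt n).\label{eq:psi1}
\end{align}
From~\eqref{eq:psi2} we get the preliminary bound $\Psi_{(2)}=O(\eta/n)$. It follows that $\Chat\Psi_{(2)}=O(m\eta/n)=O(\eta^3)$ and $\Ghat^T\Ghat\Psi_{(2)}H^{-1}=O(\eta/n)=O(\eta^3)$. Inserting~\eqref{eq:psi1} in~\eqref{eq:psi2} therefore yields
\[
\Psi_{(2)}=\Ghat^TR\,\Pi Y_{(1)}H^{-2}+O(\eta^3/n).
\]
Iterating~\eqref{eq:proj} gives $\Pi Y_{(1)}=\Ghat Y_{(2)}H^{-1}+R\Ghat Y_{(2)}H^{-2}+R^2\Pi Y_{(1)}H^{-2}$. The last term contributes $O(\eta/n^2)=O(\eta^3/n)$ to $\Psi_{(2)}$. Thus
\begin{equation}\label{eq:psifinal}
\Psi_{(2)}=\Ghat^TR\Ghat\,Y_{(2)}H^{-3}+\Ghat^TR^2\Ghat\,Y_{(2)}H^{-4}+O(\eta^3/n).
\end{equation}

It remains to control $T$. Since $H=T^TGT+\Psi^T\Psi$, both $T$ and $T^{-1}$ are $O(1)$. The first equation of~\eqref{eq:split} becomes $(TT^T-I)GT=\Theta-T\Psi^T\Psi$, so $TT^T=I+O(\eta^2n^{-3/2})$. Moreover,
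\[
\Xhat^TY_{(1)}-(SK)T=\Xhat^T\Psi_{(1)}=J^T\Psi-\Wls^T\Psi_{(2)}=O(\eta^2/\sqrt n).
\]
Lemma~\ref{lem:polar} with $\Sigma=SK=\Xhat^TZ_{(1)}$ gives $T=I+O(\eta^2n^{-3/2})$. Hence
\[
Y_{(2)}=Z_{(2)}+\Psi_{(2)}+O(\eta^3/n),\qquad H=G+O(\eta^2/\sqrt n).
\]
In particular $Y_{(2)}-Z_{(2)}=O(\eta/n)$. Replacing $(Y_{(2)},H)$ by $(Z_{(2)},G)$ changes the right side of~\eqref{eq:psifinal} by $O(\eta n^{-5/2})$, which is $O(\eta^3/n)$.
\end{proof}

\begin{lemma}\label{lem:single}
If $m=1$, then $\wtilde=\wplus+(a^TRa)\,S^{-3}\wls+O(n^{-2})$.
\end{lemma}
\begin{proof}
Let $z=Z_{(2)}^T$. Here $\Chat=-\|\wls\|^2=O(1)$, so Lemma~\ref{lem:Z} gives $K=I+O(n^{-2})$ and $G=S+O(1)$. By~\eqref{eq:proj}, the last row of~\eqref{eq:ZJ} reads
\[
z=K^T\wls+\big(\|\Pi a\|^2G^{-2}-\|\wls\|^2G^{-1}\big)z .
\]
Thus $z=\wls+O(n^{-1})$, and substituting this back gives $z=\wplus+O(n^{-2})$. In Lemma~\ref{lem:expansion} we have $\Ghat^TR\Ghat=a^TRa=O(n^{3/2})$ and $G^{-3}z=S^{-3}\wls+O(n^{-4})$, while the term in $R^2$ is $O(n^{-2})$.
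\end{proof}

\begin{lemma}\label{lem:round}
There is a constant $k$ with the following property. If $\Xhat$ is replaced, in all definitions, by a matrix within Frobenius distance $2n^{-k}$ of it, then each of $\Xhat\Xhat^T$, $S^{-1}$, $\Wls$, $\Ghat$, $D_1$, $D_2$, $Z_{(2)}$ and $G^{-1}$ changes by $O(n^{-10})$.
\end{lemma}
\begin{proof}
Let $f$ be the continuous function that vanishes below $cn/4$, is the identity above $cn/2$, and is linear in between, with $c$ as in~\eqref{eq:cond}. Then $ZZ^T=f(A_0)$, before and after the perturbation. Since $f$ is $2$-Lipschitz, so is $N\mapsto f(N)$ on symmetric matrices in the Frobenius norm. Let $\bar X$ be $\Xhat$ with $m$ zero rows appended. By the alignment and Lemma~\ref{lem:Z},
\[
Z=f(A_0)\bar X\big(\bar X^Tf(A_0)\bar X\big)^{-1/2},\qquad \bar X^Tf(A_0)\bar X=(SK)^2\succeq cn^2I,
\]
and this formula for $Z$ persists under the perturbation. Every listed quantity is thus obtained by a fixed number of sums, products, diagonal extractions, applications of $f$, and inverses or inverse square roots of matrices bounded below by $I$. All matrices involved are bounded by a fixed power of $n$, so the composition is Lipschitz with constant a fixed power of $n$.
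\end{proof}

\section{Proof of Theorems~\ref{thm:ls} and~\ref{thm:upper}}\label{app:upper}

We write $\xi=O_*(r)$ if $\E[\|\xi\|_F^j\,1_\Omega]=O(r^j)$ for every fixed $j$. By H\"older's inequality, such bounds can be multiplied. Given $(A,X,W)$, the entries of $\Gamma$ are independent, centered and bounded by $1$. By the inequalities of Hoeffding and of Hanson and Wright \citep[Theorems 2.6.3 and 6.2.1]{Vershynin2018}, a linear form in these entries, or a quadratic form minus its mean, has conditional $L^j$ norm at most a constant, depending on $j$, times the Euclidean norm of its array of coefficients.

In particular $\Gamma^T\Xhat S^{-1}=O_*(\eta)$. Also $X^TX=n\Delta+O_*(\sqrt n)$. With~\eqref{eq:lsdecomp} and Lemmas~\ref{lem:good} and~\ref{lem:Z}, this gives
\begin{equation}\label{eq:plug}
Z_{(2)}=WQ+O_*(\eta),\qquad G=nQ^T\Delta Q+O_*(n\eta).
\end{equation}
For an $n\times n$ matrix $N$, define
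\[
\Lambda(N)=n^{-3}\,\Gamma^TN\Gamma\,W\Delta^{-3}Q .
\]

\begin{lemma}\label{lem:forms}
Let $N$ be a symmetric matrix that is a function of $(A,X)$.
\begin{enumerate}[(a)]
\item If $\|N\|_F+\sum_i|N_{ii}|=O(\sqrt n)$ on $\Omega_0$, then $\Ghat^TN\Ghat=O_*(m\sqrt n)$.
\item If $N$ is hollow and $\|N\|=O(\sqrt n)$ on $\Omega_0$, then $\Ghat^TN\Ghat=O_*(mn)$ and
\[
\Ghat^TN\Ghat\,Z_{(2)}G^{-3}=\Lambda(N)+O_*(\eta^3/n).
\]
\item If $N$ is hollow, then $\E\|\Lambda(N)\|_F^2=m^2n^{-6}\,\E\sum_{i,j}g_m(X_i,X_j)N_{ij}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the columns of $V$ be an orthonormal basis for the span of the columns of $X$ and $\Xhat$. There are at most $2d$ of them, and $V$ is a function of $(A,X)$. The difference $\Ghat-\Gamma=\Pi XW^T-(I-\Pi)\Gamma$ has its columns in this span and is $O_*(\sqrt m)$. In both (a) and (b), $\|N\|=O(\sqrt n)$, so $V^TN\Gamma=O_*(\sqrt{nm})$. Expanding the product gives
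\begin{equation}\label{eq:swap}
\Ghat^TN\Ghat=\Gamma^TN\Gamma+O_*(m\sqrt n).
\end{equation}
The conditional mean of $\Gamma^TN\Gamma$ is diagonal, with entries at most $\sum_i|N_{ii}|$ in absolute value. Each entry differs from its mean by $O_*(\sqrt n)$ in case (a) and by $O_*(n)$ in case (b). This proves (a) and the first claim of (b).

By~\eqref{eq:swap} and~\eqref{eq:plug},
\[
\Ghat^TN\Ghat\,Z_{(2)}G^{-3}=\Gamma^TN\Gamma\,WQG^{-3}+O_*(m^{3/2}n^{-5/2})+O_*(m\eta n^{-2}),
\]
and both error terms are $O_*(\eta^3/n)$. Each entry of $\Gamma^TN\Gamma W$ is a centered quadratic form whose coefficients have Euclidean norm at most $\sqrt m\|N\|_F$. So $\Gamma^TN\Gamma W=O_*(mn)$. By~\eqref{eq:plug}, $QG^{-3}=n^{-3}\Delta^{-3}Q+O_*(\eta n^{-3})$, which completes (b).

For (c), put $y_u=\Delta^{-3}w_u$ and $\nu_{iu}=\nu(X_i,w_u)$. Row $v$ of $n^3\Lambda(N)Q^T$ is $\sum_u\sum_{i\ne j}N_{ij}\Gamma_{iv}\Gamma_{ju}y_u$. Given $(A,X,W)$, the products $\Gamma_{iv}\Gamma_{ju}$ are orthogonal, except that the terms $(i,j)$ and $(j,i)$ coincide when $u=v$. The conditional second moment of the row is therefore
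\[
\sum_{i<j}N_{ij}^2\Big(4\nu_{iv}\nu_{jv}\|y_v\|^2+\sum_{u\ne v}(\nu_{iv}\nu_{ju}+\nu_{jv}\nu_{iu})\|y_u\|^2\Big).
\]
Averaging over $W$, which is independent of $(A,X)$, gives $2m\sum_{i<j}N_{ij}^2g_m(X_i,X_j)$. Now sum over $v$.
\end{proof}

\begin{lemma}\label{lem:main}
We have $\Wtilde-\Wstar=\Lambda(R^\circ)+O_*(\eta^3/n)$, and
\[
\E\|\Wtilde-\Wstar-\Lambda(E)\|_F^2=O(\eta^6/n^2).
\]
\end{lemma}
\begin{proof}
Since $A$ is hollow, $R-D_1=R^\circ$. By Lemma~\ref{lem:expansion}, on $\Omega$,
\[
\Wtilde-\Wstar=\Ghat^TR^\circ\Ghat\,Z_{(2)}G^{-3}+\Ghat^T(R^2-D_2)\Ghat\,Z_{(2)}G^{-4}+O(\eta^3/n).
\]
Lemma~\ref{lem:forms}(b) applies to the first term. For the second, note that $A^2=\Xhat S\Xhat^T+R^2$ and $(A^2)_{ii}=(A\mathbf 1)_i$. Hence $(R^2-D_2)_{ii}=(R\mathbf 1)_i$, and these entries have absolute sum at most $\sqrt n\|R\mathbf 1\|=O(n^{3/2})$. Also $\|R^2\|_F+\|D_2\|_F=O(n^{3/2})$. Lemma~\ref{lem:forms}(a) applies to $(R^2-D_2)/n$ and shows that the second term is $O_*(m^{3/2}n^{-5/2})=O_*(\eta^3/n)$.

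Finally, $R^\circ-E=(XX^T-\Xhat\Xhat^T)^\circ$ has Frobenius norm $O(\sqrt n)$ on $\Omega_0$. By Lemma~\ref{lem:forms}(c), $\E\|\Lambda(R^\circ-E)\|_F^2=O(m^2n^{-5})$, which is $O(\eta^6/n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We have $a^TRa=\Ghat^TR^\circ\Ghat+\Ghat^TD_1\Ghat=O_*(n)$ by Lemma~\ref{lem:forms}(b). Lemma~\ref{lem:single} then gives $\wtilde-\wplus=O_*(n^{-2})$. Since $\Ghat-\Gamma=O_*(1)$, the law of large numbers gives $\|\Pi a\|^2/n\to\bar\nu(w_1)$ in probability. Also $Q\wls\to w_1$ and $QSQ^T/n\to\Delta$ in probability. Substituting these limits in~\eqref{eq:wplus} proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:forms}(c), $\E\|\Lambda(E)\|_F^2=m^2n^{-5}(n-1)\E[g_m\nu]$. The formula for $\err(\Wstar)$ follows from Lemma~\ref{lem:main} and the triangle inequality in $L^2$.

The new vertices are exchangeable, so the first row of the remainder in Lemma~\ref{lem:main} has second moment $O(\eta^6/(mn^2))=O(\eta^2m/n^4)$. When $m=o(n)$, it therefore suffices to treat the first row of $n^2m^{-1/2}\Lambda(E)Q^T$. With $y_u=\Delta^{-3}w_u$, this row is
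\[
\frac1n\sum_{i<j}E_{ij}\big(\Gamma_{i1}\xi_j+\Gamma_{j1}\xi_i\big),\qquad \xi_j=m^{-1/2}\sum_u\Gamma_{ju}y_u .
\]
Given $(X,W,\Gamma)$, it is a sum of independent centered vectors. The $\xi_j$ have bounded moments, so the conditional fourth moments of the summands add up to $O_P(n^{-2})$. The conditional covariance is
\[
n^{-2}\sum_{i\ne j}\nu(X_i,X_j)\big(\Gamma_{i1}^2\,\xi_j\xi_j^T+\Gamma_{i1}\Gamma_{j1}\,\xi_j\xi_i^T\big).
\]
Given $W$, the pairs formed by $X_i$ and the $i$-th row of $\Gamma$ are i.i.d. The covariance is thus $(n-1)/n$ times a U-statistic with variance $O(1/n)$ and mean
\[
\frac1m\Big(\kappa(w_1,w_1)\,y_1y_1^T+\sum_u\kappa(w_1,w_u)\,y_uy_u^T\Big).
\]
This equals $\Delta^{-3}\Sigma_{w_1}\Delta^{-3}$ when $m=1$, and converges to it in probability when $m\to\infty$. Lyapunov's theorem, applied conditionally, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

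Note that $g_m\to g$ uniformly on the support of $F$. A superscript $\flat$ indicates a quantity computed with $\Xf$ in place of $\Xhat$. By Lemma~\ref{lem:round}, $\Wstar^\flat=\Wstar+O(n^{-3})$ on $\Omega$. Hence Lemma~\ref{lem:main} holds with $\Wstar^\flat$ in place of $\Wstar$.

\begin{lemma}\label{lem:D}
The function $\varphi$ is increasing and strictly concave. The function $\calD$ is continuous, $\calD(0)=\E[g\nu]$, and $\calD(b)>0$ if and only if $b<b_*$. For $0<b<b_*$, the infimum in~\eqref{eq:D} is attained at $t=\tau(\nu,g)$, where
\[
\tau(s,\gamma)=\min\{s,\ (\varphi')^{-1}(\gamma/\theta)\}
\]
for some $\theta>0$. Here $(\varphi')^{-1}$ is set to $1/4$ on $[0,2/\ln2]$.
\end{lemma}
\begin{proof}
The expansion of $h$ about $1/2$ gives
\[
\varphi(t)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(1-4t)^j}{2j(2j-1)} .
\]
So $\varphi'$ decreases continuously and strictly from $\infty$ to $2/\ln2$. Problem~\eqref{eq:D} is therefore convex. Its value $\calD$ is convex and nonincreasing, and thus continuous on $(0,\infty)$. Since $\varphi(\nu)-\varphi(t)\ge\nu-t$, we have $\E[g\nu]\ge\calD(b)\ge\E[g\nu]-b\sup g$, which settles $b=0$. If $b\ge b_*$, then $t=0$ is feasible. If $b<b_*$, then every feasible $t$ satisfies $\varphi(\E t)\ge b_*-b$ by Jensen's inequality, so $\calD(b)>0$.

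The value $\tau(\nu,g)$ minimizes $gt-\theta\varphi(t)$ over $t\in[0,\nu]$. The quantity $\E[\varphi(\nu)-\varphi(\tau(\nu,g))]$ is continuous in $\theta$, tends to $b_*$ as $\theta\to0$, and vanishes for large $\theta$. Choose $\theta$ so that it equals $b$. Then $\tau(\nu,g)$ is feasible and minimizes the Lagrangian with the constraint tight, so it is optimal.
\end{proof}

\subsection{The lower bound}\label{app:converse}

Fix an $\ell_n$-bit extension $\hat W$, and let $U=(\Enc(A),\Xf)$ and $q=\E[A\mid X,U]$. Given $X$, the edges are independent. Subadditivity of entropy therefore bounds the conditional mutual information from below:
\begin{equation}\label{eq:entropy}
\ell_n+O(n\log n)\ \ge\ I(A;U\mid X)\ \ge\ \sum_{i<j}\E\big[h(p_{ij})-h(q_{ij})\big].
\end{equation}
Let $t(x,y)$ be the average over $i<j$ of $\E[q_{ij}(1-q_{ij})\mid X_i=x,X_j=y]$. Since $\E[q_{ij}\mid X]=p_{ij}$, we have $0\le t\le\nu$. By~\eqref{eq:entropy} and the concavity of $\varphi$,
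\begin{equation}\label{eq:feasible}
\E[\varphi(\nu)-\varphi(t)]\le b+o(1),
\end{equation}
where the $o(1)$ term does not depend on the extension.

Let $\mathcal F$ be generated by $(X,W,B,C,U)$. Then $\hat W$, $\Wstar^\flat$ and the coefficients of the linear map $\Lambda$ are $\mathcal F$-measurable. Given $X$, the triple $(W,B,C)$ is independent of $A$, so $\E[A\mid\mathcal F]=q$. It follows that $\Lambda(E)-\E[\Lambda(E)\mid\mathcal F]=\Lambda(A-q)$. Conditional expectation is the best $\mathcal F$-measurable predictor, so Lemma~\ref{lem:forms}(c) gives
\[
\E\|\Wstar^\flat+\Lambda(E)-\hat W\|_F^2\ \ge\ \E\|\Lambda(A-q)\|_F^2=m^2n^{-5}(n-1)\,\E[g_mt].
\]
By Lemma~\ref{lem:main} and~\eqref{eq:feasible},
\[
\frac{n^2}{\sqrt m}\err(\hat W)\ \ge\ \big(\calD(b+o(1))-o(1)\big)^{1/2}-O(\eta).
\]
The right side tends to $\sqrt{\calD(b)}$. The argument used only that $\hat W$ is $\mathcal F$-measurable, so it applies to decoders that know $X$ and $W$.

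\subsection{The upper bound}

The encoder always stores $\Xf$. If $b=0$, the extension $\Wstar^\flat$ suffices, by Theorem~\ref{thm:upper}. Otherwise fix $0<b'<\min\{b,b_*\}$, and let $\tau$ be the function given by Lemma~\ref{lem:D} for $b'$. By the continuity of $\calD$, it is enough to come arbitrarily close to $\calD(b')$.

We use the type covering lemma \citep[Lemma 9.1]{Csiszar2011} in its binary form. Uniformly over $\bar p$ and $0\le\delta\le\min\{\bar p,1-\bar p\}$, the binary strings of length $L$ with $\bar pL$ ones can be covered by $2^{L(h(\bar p)-h(\delta))+o(L)}$ Hamming balls of radius $\delta L$.

\emph{Classes of pairs.} Let $\hat p_{ij}$ be $(\Xf_i)^T\Xf_j$ clipped to $[0,1]$. Let $\hat g_{ij}$ be $g(\Xf_i,\Xf_j)$, computed with $F$ replaced by the empirical distribution of the rows of $\Xf$, and clipped to $[\inf g,\sup g]$. If the empirical second moment matrix is singular, set $\hat g_{ij}=\sup g$. The function $g$ is a polynomial whose coefficients depend continuously on finitely many moments of $F$. Its definition is unchanged when $F$ and both arguments are transformed by one orthogonal matrix. So Lemma~\ref{lem:good} and the law of large numbers give
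\begin{equation}\label{eq:hats}
\sum_{i<j}|\hat p_{ij}-p_{ij}|=O(n^{3/2})\ \text{ on }\Omega_0,\qquad
\sum_{i<j}|\hat g_{ij}-g(X_i,X_j)|=o_P(n^2).
\end{equation}
Fix $\zeta>0$ and divide $[0,1]\times[\inf g,\sup g]$ into finitely many cells of diameter at most $\zeta$. Two pairs of vertices are in the same \emph{class} if their points $(\hat p_{ij},\hat g_{ij})$ lie in the same cell. The decoder can compute the classes from $\Xf$.

\emph{Encoding.} The edges in classes with fewer than $n^{15/8}$ pairs are stored verbatim, at a cost of $o(n^2)$ bits, and the decoder sets $\hat A_{ij}=A_{ij}$ there. Consider any other class. Let it have $L$ pairs and edge density $\bar p$, and let $\gamma$ be the second coordinate of a fixed point of its cell. Define $\delta\le1/2$ by $\delta(1-\delta)=\tau(\bar p(1-\bar p),\gamma)$, so that $\delta\le\min\{\bar p,1-\bar p\}$. The encoder stores $\bar p$ and the index of a covering ball that contains the edge indicators of the class. The decoder sets $\hat A_{ij}=\delta$ where the center of that ball is $0$, and $\hat A_{ij}=1-\delta$ where it is $1$. At most $\delta L$ indicators differ from the center, so the sum of $(A_{ij}-\hat A_{ij})^2$ over the class is at most
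\[
\delta L(1-\delta)^2+(1-\delta)L\delta^2=L\,\tau(\bar p(1-\bar p),\gamma).
\]

\emph{Length and distortion.} Over all values of $\Xf$, only $2^{O(n\log n)}$ sets of pairs can occur as classes. Apply Hoeffding's inequality given $X$, with a union bound over these sets. With probability tending to one, $|\sum(A_{ij}-p_{ij})|\le n^{7/4}$ on every class. Together with~\eqref{eq:hats}, this shows that in each large class, $\bar p$ is within $\zeta+O(n^{-1/8})$ of every $\hat p_{ij}$. Now use the uniform continuity of $\tau$ and $\varphi$, then~\eqref{eq:hats}, and then the law of large numbers for U-statistics. The message has length at most $\binom n2(b'+o_\zeta(1)+o_P(1))$, and
\begin{equation}\label{eq:distortion}
\sum_{i<j}\hat g_{ij}(A_{ij}-\hat A_{ij})^2\le\binom n2\big(\calD(b')+o_\zeta(1)+o_P(1)\big).
\end{equation}
Here $o_\zeta(1)$ is deterministic and tends to $0$ with $\zeta$. For small $\zeta$, the message fits in $\ell_n$ bits with probability tending to one. When it does not fit, the encoder stores only $\Xf$ and a flag, and the decoder sets $\hat A=0$.

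\emph{Decoding.} Let $\mathcal K$ be the compact convex set of hollow symmetric matrices with operator norm at most $c_2\sqrt n$ and entries at most $c_2$ in absolute value. Choose $c_2$ so that $R^\circ\in\mathcal K$ on $\Omega_0$. Let $\hat R$ be the projection of $(\hat A-\Xf(\Xf)^T)^\circ$ onto $\mathcal K$, in the Euclidean norm with weights $\hat g_{ij}$. On $\Omega_0$, this projection does not increase the distance to $R^\circ=(A-\Xhat\Xhat^T)^\circ$. So~\eqref{eq:distortion} remains true with $R^\circ-\hat R$ in place of $A-\hat A$. The entries of $R^\circ-\hat R$ are bounded on $\Omega_0$, so~\eqref{eq:hats} and bounded convergence give
\[
\limsup_{n\to\infty}\ n^{-2}\,\E\sum_{i,j}g_m(X_i,X_j)(R^\circ-\hat R)_{ij}^2\le\calD(b')+o_\zeta(1).
\]
The decoder returns
\[
\hat W=\Wstar^\flat+(\Ghat^\flat)^T\hat R\,\Ghat^\flat Z_{(2)}^\flat(G^\flat)^{-3}.
\]
By Lemmas~\ref{lem:round}, \ref{lem:forms}(b) and~\ref{lem:main}, $\Wtilde-\hat W=\Lambda(R^\circ-\hat R)+O_*(\eta^3/n)$. Lemma~\ref{lem:forms}(c) then gives $\limsup n^4m^{-1}\err(\hat W)^2\le\calD(b')+o_\zeta(1)$. Letting $\zeta\to0$ completes the proof. \qed

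\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

On $\Omega_0$, Lemma~\ref{lem:single} holds for all $a$ at once, and $|a^TRa|\le n\|R\|=O(n^{3/2})$. This proves the upper bound. For the lower bound we use a version of a classical inequality of Littlewood.

\begin{lemma}\label{lem:littlewood}
Let $N$ be a hollow symmetric $n\times n$ matrix with entries in $\{-1,0,1\}$. There is $a\in\{0,1\}^n$, with at least $\lfloor n/3\rfloor$ ones, such that $|a^TNa|\ge c\|N\|_F^2/\sqrt n$.
\end{lemma}
\begin{proof}
Split the indices into three nearly equal blocks. For some union $\mathcal I$ of two blocks, the principal submatrix $N'$ on $\mathcal I$ satisfies $\|N'\|_F^2\ge\|N\|_F^2/3$. Set $a_i=1$ outside $\mathcal I$, and view $f(a)=a^TNa$ as a function on $[0,1]^{\mathcal I}$. Since $f$ is multilinear, $\max|f|$ is attained at a vertex of this cube.

Let $o$ be the center of the cube and $x\in[-1,1]^{\mathcal I}$. Then
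\[
\tfrac12x^TN'x=f(o+x/2)+f(o-x/2)-2f(o),
\]
so $|x^TN'x|\le8\max|f|$. By polarization, $|x^TN'y|\le16\max|f|$ for all sign vectors $x,y$. Take $y$ uniformly at random and $x$ to be the sign vector of $N'y$. Khintchine's inequality gives $\E\,x^TN'y\ge c\sum_i\|N'_i\|$. Every row has norm at most $\sqrt n$, so this is at least $c\|N'\|_F^2/\sqrt n$.
\end{proof}

Fix an extension $\hat w$ with at most $b\binom n2$ bits, and define $U$, $q$ and $t$ as in Appendix~\ref{app:converse}. Let $A'$ be a conditionally independent copy of $A$ given $(X,U)$, and use primes for quantities computed from $A'$. Then $(A',X)$ has the law of $(A,X)$, and $A'$ has the same summary and the same rounded embedding as $A$. The extension returns the same value for both graphs, so
\begin{equation}\label{eq:twopoint}
2\,\E\max_a\|\hat w(a)-\wtilde(a)\|\ \ge\ \E\max_a\|\wtilde(a)-\wtilde'(a)\|.
\end{equation}
By~\eqref{eq:feasible} and Jensen's inequality, $\varphi(\E t)\ge b_*-b-o(1)$. Hence, for a constant $c_b'>0$,
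\begin{equation}\label{eq:far}
\E\|A-A'\|_F^2=4\sum_{i<j}\E\,q_{ij}(1-q_{ij})=2n(n-1)\,\E t\ \ge\ c_b'n^2 .
\end{equation}

We have $\|\Xhat-\Xhat'\|_F\le2n^{-k}$. On $\Omega_0\cap\Omega_0'$, Lemmas~\ref{lem:single} and~\ref{lem:round} therefore give, uniformly in $a$,
\[
\wtilde(a)-\wtilde'(a)=\big(a^T(A-A')a\big)\,S^{-4}\Xhat^Ta+O(n^{-2}).
\]
Choose $a$ by applying Lemma~\ref{lem:littlewood} to $A-A'$. Then $\|X^Ta\|^2=\sum_{i,j}a_ia_jp_{ij}\ge\epsilon\lfloor n/3\rfloor^2$. Since $\|\Xhat-XQ\|_F=O(1)$, it follows that $\|\Xhat^Ta\|\ge cn$, and so $\|S^{-4}\Xhat^Ta\|\ge cn^{-3}$. Thus, on $\Omega_0\cap\Omega_0'$,
\[
\max_a\|\wtilde(a)-\wtilde'(a)\|\ \ge\ cn^{-7/2}\|A-A'\|_F^2-O(n^{-2}).
\]
This event fails with probability at most $2e^{-cn}$. Taking expectations and using~\eqref{eq:twopoint} and~\eqref{eq:far} gives the lower bound $c_bn^{-3/2}$. \qed

\end{document}
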